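# The Minimal Degree of Convex Polynomial Stage Costs for Exponentially Convergent MPC of Euler-Discretized Cars with Trailers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive coverage control of car-like agents has been implemented with a stage cost of degree twelve. We determine how far this degree can be lowered. We study model predictive control (MPC) without terminal conditions for the forward Euler model of a car with $r-2$ on-axle trailers, near a setpoint at which all wheels are aligned. The stage cost is minimized by the zero input, and its state part is comparable to a sum of even powers of independent linear forms, as every positive definite convex polynomial is. We prove that an even degree $D$ allows uniform local exponential convergence if and only if $D\ge D_r$, where $D_r$ is defined by a concavity condition on unit fractions. For the car, $D_2=12$. In general $D_r=(c_*+o(1))r^3$ with an explicit constant $c_*\approx1.096$, whereas the standard homogeneous design needs degree $e^{(1+o(1))r}$. We also show that, if setpoints with turned wheels are allowed, no cost of this class (in a fixed frame or the setpoint's frame) brings a single car to its centroid at a uniform exponential rate. Two examples of degree six show that the restrictions on the cost and on the discretization are both needed.

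**Index Terms.** Coverage control, nonlinear predictive control, nonholonomic systems, cost controllability, lower bounds.

## I. Introduction

In coverage control, each agent has to reach the centroid of the region assigned to it. Rickenbach, Köhler, Scampicchio, Zeilinger and Carron [1] solve this task for nonlinear agents with a tracking MPC that has no terminal conditions. Their guarantees rest on *cost controllability*: the optimal cost must be bounded by a multiple of the current stage cost.

Quadratic costs lack this property for wheeled vehicles [2], [5]. For this reason, [1, Assumption 3] admits a different even exponent for each state. The experiments in [1] use the forward Euler model of a car, with exponents $12,12,6,4$ for longitudinal position, steering angle, heading and lateral position.

Such a cost is very flat: halving the longitudinal error divides its penalty by $4096$. This raises two questions. Is twelve necessary for the car? And how must the degree grow for longer vehicles? This paper answers both within the cost class and discretization of [1].

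#### Related Work

Stability of MPC under cost controllability is treated in [7], and in [8] for artificial setpoints. A mixed-exponent cost for the unicycle was given in [3]. Coron, Grüne and Worthmann [4] construct such costs from a homogeneous approximation. This design is applied to cars and trailers in [5] and developed further in [6]. For the vehicles studied here, the usual homogeneity weights are $1,1,2,\dots,r+1$. With even exponents, even after cancelling common factors, they lead to the degree
$$2\operatorname{lcm}(1,\dots,r+1)=e^{(1+o(1))r}.$$
The negative results in [2], [4], [5] concern quadratic costs. We know of no earlier sharp bound on the degree, and of no design with even exponents whose degree is polynomial in $r$.

Several of our tools are borrowed. Lemma 1 is due to Schulz [9]. Lemma 2 uses a resting argument close to [4, Remark 2]. Steering a chained system at constant speed is classical [10]. Our concavity condition is an analogue of the Landau–Kolmogorov inequalities between successive derivatives. Counting increasing integer slopes goes back to Jarník [11]; see also [12].

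#### Contributions

1. Below an explicit threshold $D_r$, the worst-case closed-loop convergence at a straight setpoint is at best polynomial, for every horizon (Theorem 1). Thus the conclusion of [1, Theorem 1] fails, and not only its hypothesis.
2. We characterize the exponents of cost controllable diagonal costs of the form (9), and show that $D_r$ is attained (Theorem 2).
3. We prove $D_2=12$ and determine the limit of $D_r/r^3$ (Theorem 3). The degree used in [1] is therefore optimal in its class, while the homogeneous design is exponentially too large for long vehicles.
4. For one car whose setpoints may have turned wheels, we prove a polynomial lower bound on the distance to the centroid for both architectures of [1], whatever the degree (Theorem 4).

#### Outline

Sections II and III introduce the vehicles, the costs and the controllers. Section IV determines the minimal degree, and Section V treats the coverage loop. Section VI gives examples, and Section VII discusses the scope of the results. The proofs are collected in the Appendix.

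#### Notation

The Euclidean norm is $\|\cdot\|$. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the dynamics, the costs and the horizon. They never depend on the time $k$ or on the small cost level $\varepsilon$.

## II. Problem Formulation

### A. Dynamics and Constraints

Fix $r\ge1$. The state is $x=(t,z_0,\dots,z_r)\in\mathbb X$, the input is $u=(a,b)\in\mathbb U$, and
$$
\begin{aligned}
t^+&=t+a\,h(z),\\
z_j^+&=z_j+a\,h_j(z_1,\dots,z_{j+1}),\qquad 0\le j<r,\\
z_r^+&=z_r+b .
\end{aligned}\tag{1}
$$
The sampling time is absorbed into the inputs.

**Assumption 1.** The functions $h,h_j$ are continuously differentiable, with $h(0)=1$, $h_j(0)=0$ and $c_j:=\partial h_j/\partial z_{j+1}(0)\neq0$. The sets $\mathbb X$ and $\mathbb U$ are compact neighborhoods of the origin.

The car of [1, Sec. VII-A] is the case $r=2$. Its position is $p=(t,y)$, and
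$$z=(y,\psi,\delta),\qquad h=\cos\psi,\qquad h_0=\sin\psi,\qquad h_1=\tan\delta/L .$$
For a car with $r-2$ on-axle trailers, $(t,z_0,z_1)$ is the pose of the last axle, $z_2,\dots,z_{r-1}$ are the hitch angles, and $z_r$ is the steering angle. Then $h=\cos z_1$, $h_0=\sin z_1$ and $h_j=\omega_j-\omega_{j-1}$ for $j\ge1$, where $\omega_0=0$ and
$$\omega_j=\frac{\tan z_{j+1}}{L_j\cos z_2\cdots\cos z_j}.$$
The unicycle is the case $r=1$. In each case the origin is a straight configuration.

### B. Stage Costs and Their Degree

**Assumption 2.** The stage cost $\ell$ is continuous and satisfies $\ell(x,u)\ge\ell(x,0)=:\ell^*(x)$, with $\ell^*(x)>0$ for $x\ne0$. Near the origin,
$$\ell^*(x)\asymp\sum_i\lambda_i(x)^{\nu_i},\tag{2}$$
where the $\lambda_i$ are a basis of linear forms and the $\nu_i$ are positive even integers.

We call $D=\max_i\nu_i$ the *degree* of $\ell$. It is the largest order of vanishing of $\ell^*$ along a line through the origin. If $\ell^*$ is a polynomial, $D$ is at most its polynomial degree. By continuity, (2) holds on every bounded set, and $\|x\|^D\lesssim\ell^*(x)$ there.

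Assumption 2 is the condition of [1, Assumption 3] on $\ell^*$, in arbitrary linear coordinates. It also covers all convex polynomials, by the following lemma.

**Lemma 1** ([9]). *Let $\ell^*$ be convex, $C^\infty$ and positive definite, and let it vanish to finite order along every line through the origin. Then (2) holds.*

## III. Control Framework

For a horizon $N\ge2$, let $V_N(x)$ be the minimum of $\sum_{l=0}^{N-1}\ell(x_l,u_l)$ over trajectories of (1) with $x_0=x$, $x_l\in\mathbb X$ and $u_l\in\mathbb U$. The MPC applies the first input of any minimizer, and $x^+$ denotes the resulting state. We consider three properties.

- **Cost controllability** [1, Assumption 2]. There are $\gamma,\chi>0$ such that, for all $N$,
$$V_N(x)\le\gamma\,\ell^*(x)\qquad\text{whenever }\ell^*(x)\le\chi.\tag{3}$$
- **Lyapunov decrease** [1, Theorem 1]. There is $\alpha>0$ such that, near the origin,
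$$V_N(x^+)-V_N(x)\le-\alpha\,\ell^*(x).\tag{4}$$
- **Uniform exponential convergence.** There are $C$ and $\vartheta<1$ such that all closed-loop trajectories starting in some neighborhood of the origin satisfy
$$\|x_k\|\le C\vartheta^k.\tag{5}$$

**Lemma 2.** *Suppose that the input $u=0$ leaves every state unchanged and minimizes $\ell(x,\cdot)$. Then $\ell^*\le V_N\le N\ell^*$, and*
$$V_N(x^+)\le V_N(x)-\frac{N\ell^*(x)-V_N(x)}{N-1}\le V_N(x).\tag{6}$$

By (6), property (3) implies (4) for $N>\gamma$. Property (4) gives $V_N(x^+)\le(1-\alpha/N)V_N(x)$, and hence (5).

The coverage schemes of [1] also optimize an artificial setpoint $s=(\bar x,0)$. Let $V_N(x,s)$ be defined with the stage cost $\ell(A_s(x-\bar x),u)$. Here $A_s$ is either always the identity or, for the car, always the rotation of the position error into the frame of $s$. With a target cost $\ell_T$, the tracking MPC solves
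$$J(x)=\min_s\{V_N(x,s)+\ell_T(s)\ :\ V_N(x,s)\le V_{\max}\}\tag{7}$$
over a fixed compact set of admissible setpoints. Lemma 2, applied with the previous setpoint, shows that $J$ is non-increasing in closed loop.

## IV. Minimal Degree at a Straight Setpoint

For positive even integers $\eta_0,\dots,\eta_r\le D$, put $\Delta_j=1/\eta_{j-1}-1/\eta_j$ and consider the condition
$$\frac1D\le\Delta_1\le\Delta_2\le\dots\le\Delta_r.\tag{8}$$
Let $D_r$ be the smallest even $D$ for which such integers exist.

Condition (8) has a simple meaning. At cost level $\varepsilon$, the state $z_j$ may be as large as $\varepsilon^{1/\eta_j}$. Correcting it takes a move of length about $\varepsilon^{\Delta_{j+1}}$. Meanwhile $z_{j-1}$ drifts, and it leaves its own range after a length of about $\varepsilon^{\Delta_j}$. The homogeneous design imposes equality throughout (8), but only the inequalities are needed.

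### A. Lower Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold with degree $D<D_r$. Then there is $\theta>0$ with the following property. For every $N\ge2$ there are $c>0$ and initial states $x^{(K)}\to0$ such that, for all large $K$, every closed-loop trajectory from $x^{(K)}$ satisfies*
$$\|x_K\|\ge cK^{-\theta}.$$
*In particular, (3) fails, and (4) and (5) fail for every $N\ge2$.*

**Remark 1.** The same lower bound holds for (7) if $A_s$ is the identity, $\ell_T(s)\asymp\ell^*(\bar x)$, and the origin is an admissible setpoint.

### B. Matching Construction

**Theorem 2.** *Let Assumption 1 hold. For positive even integers $D$ and $\eta_0,\dots,\eta_r\le D$, and for any positive weights, the stage cost*
$$\ell(x,u)=Q\,t^D+\sum_{j=0}^rQ_jz_j^{\eta_j}+R_1a^D+R_2b^D\tag{9}$$
*is cost controllable if and only if (8) holds. In that case (4) and (5) hold for all sufficiently large $N$. Otherwise they fail for every $N\ge2$.*

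The cost (9) is a convex polynomial of degree $D$. Hence $D_r$ is the exact minimal degree, both under Assumption 2 and among positive definite convex polynomials minimized by the zero input.

### C. Growth of the Minimal Degree

Define
$$G_k=\Big(\frac k2\prod_{i=1}^k\Big(1+\frac1{3i}\Big)\Big)^{1/2},\qquad T=\sum_{k\ge1}\frac{G_k}{k(k+1)},\qquad c_*=\min_{0<\sigma\le\sqrt{2/3}}\frac{2(1+\sigma^2/2)^2}{\sigma\,(T-\sigma)^3}.\tag{10}$$
The series converges because $G_k\asymp k^{2/3}$. Numerically, $T\approx2.146$ and $c_*\approx1.096$.

**Theorem 3.** *We have $D_1=4$, $D_2=12$, $D_3=24$ and $D_4=60$. Moreover, $D_r\ge4r^3/27$ for every $r$, and*
$$\lim_{r\to\infty}D_r/r^3=c_*.$$

## V. Coverage with Free Setpoints

Coverage prescribes only a position, so the optimizer in (7) chooses the heading and the steering angle of the setpoint. We show that no degree gives a uniform exponential rate when turned wheels are admissible.

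Consider a single car and a known density. Its Voronoi cell is the whole area, with a fixed centroid $p_c$. Both the two-layers and the one-layer scheme [1, Algorithms 1 and 3] then reduce to (7), with a target cost $\ell_T(\bar p-p_c)$ that depends on the setpoint position $\bar p$. In the one-layer scheme this cost is a positive multiple of $\|\bar p-p_c\|^2$, after subtracting a constant.

**Assumption 3.** The function $\ell_T$ on $\mathbb R^2$ is continuous, positive definite and of the form (2). For some $\bar\delta$ with $0<|\bar\delta|<\pi/2$, and for all $\bar\psi$ in some open interval, the state $(p_c,\bar\psi,\bar\delta)$ is interior to both $\mathbb X$ and the set of admissible setpoint states.

**Theorem 4.** *Consider the Euler model of the car under (7), with any $N\ge2$ and $V_{\max}>0$. Let Assumptions 1–3 hold, with a stage cost of any degree $D$. Then there are $c>0$ and feasible initial states $x^{(K)}$ with $J(x^{(K)})\to0$ such that, for all large $K$, every closed-loop trajectory from $x^{(K)}$ satisfies*
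$$\|p_K-p_c\|\ge cK^{-D}.$$

Theorem 4 does not exclude asymptotic convergence. It does exclude, in this setting, the geometric decay of $J$ derived in the proof of [1, Theorem 2]. So the assumptions behind that decay cannot all hold for the car if setpoints with turned wheels are admissible.

## VI. Examples

### A. Optimal Exponents

| Vehicle | $r$ | $(\eta_0,\dots,\eta_r)$ | $D_r$ | Homogeneous design |
|---|---|---|---|---|
| Unicycle | 1 | $(2,4)$ | 4 | 4 |
| Car | 2 | $(4,6,12)$ | 12 | 12 |
| Car, one trailer | 3 | $(6,8,12,24)$ | 24 | 24 |
| Car, two trailers | 4 | $(10,12,16,24,48)$ | 60 | 120 |

The gap then grows quickly. For $r=10$, the exponents
$$2\cdot(31,33,36,40,45,52,62,77,102,152,299)$$
satisfy (8) with $D=1024$. The homogeneous design needs degree $55440$.

### B. Degree Six Outside the Framework

For the car, the degree can be halved by leaving the cost class or by changing the discretization. By the *exact model* we mean the continuous-time car with inputs held constant between samples and the cost evaluated at the samples.

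**Proposition 1.** *Consider the car at the origin, with constraints as in Assumption 1.*

*(a) For the Euler model, the nonconvex cost $y^2+(\psi-t\delta/L)^2+t^6+\delta^6+a^6+b^6$ is cost controllable.*

*(b) For the exact model, the convex cost $y^2+\psi^2+t^6+\delta^6+a^6+b^6$ is cost controllable.*

*(c) In either model, let $\ell$ be continuous, minimized by $u=0$ and cost controllable, with $\|x\|^D\lesssim\ell^*(x)\lesssim\|x\|^2$ on $\mathbb X$. Then $D\ge6$.*

The upper bound on $\ell^*$ in (c) holds for every positive definite $C^2$ function.

## VII. Discussion and Conclusions

Within the cost class and discretization of [1], twelve is the smallest degree that gives the car uniform local exponential convergence at a straight setpoint. For longer vehicles the minimal degree is cubic in the number of states, and homogeneous costs are far from optimal.

The results are local, and Theorem 1 leaves room for slower convergence at lower degree. The cubic growth comes from integrality. The proof of Theorem 2 also works for terms $|z_j|^{\eta_j}$ with real exponents, where $D=2(r+1)$ is possible with all $\eta_j\ge2$, but such costs are in general only finitely differentiable. We have not estimated the horizon that the optimal exponents require. For vehicles with trailers, the minimal degree remains open for nonconvex polynomials and for the exact model.

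## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By convexity, the sets $E_q=\{v:\ell^*(sv)=O(|s|^q)\text{ as }s\to0\}$ are linear subspaces. They decrease to $\{0\}$. Choose a basis $v_i$ adapted to this chain, and let $\nu_i$ be the order of vanishing along $v_i$. It is even because $\ell^*\ge0$.

Put $f(y)=\ell^*(\sum_iy_iv_i)$. Convexity gives $f(y)\lesssim\sum_iy_i^{\nu_i}$ near the origin. Hence
$$f_\varepsilon(y)=\varepsilon^{-1}f\big((\varepsilon^{1/\nu_i}y_i)_i\big)$$
is locally bounded as $\varepsilon\to0$. Expand $f$ to order $D=\max_i\nu_i$. The remainder contributes $O(\varepsilon^{1/D})$ to $f_\varepsilon$, and boundedness excludes monomials $y^\alpha$ with $\sum_i\alpha_i/\nu_i<1$. So $f_\varepsilon$ converges locally uniformly to a nonnegative, convex, weighted homogeneous polynomial $f_0$.

The zero set of $f_0$ is convex and contains the origin. Since $f_0$ is a polynomial, it contains the line spanned by each of its points, so it is a subspace. It is invariant under the dilations, and is therefore spanned by vectors whose nonzero components share one exponent $q$. A nonzero vector of this kind lies in $E_q\setminus E_{q+1}$, so $f_0$ is positive on it. Thus $f_0$ is positive definite. Consequently $f_\varepsilon\asymp1$ on $\{\sum_iy_i^{\nu_i}=1\}$ for small $\varepsilon$, which is (2). ∎

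*Proof of Lemma 2.* The first stage gives $V_N\ge\ell^*$, and resting gives $V_N\le N\ell^*$. The last $N-1$ stages of an optimal trajectory cost at most $V_N(x)-\ell^*(x)$ in total. Insert one resting step at the state of the cheapest of these stages. This gives a feasible trajectory from $x^+$, so
$$V_N(x^+)\le\frac N{N-1}\big(V_N(x)-\ell^*(x)\big),$$
which is (6). ∎

### B. Proof of Theorem 1

Let $\Omega_\varepsilon=\{x\in\mathbb X:\ell^*(x)\le\varepsilon\}$. Write the coordinate $z_j$ in the basis $\lambda_i$, and let $\eta_j$ be the largest $\nu_i$ that occurs with a nonzero coefficient. Then $\eta_j$ is even, $2\le\eta_j\le D$, and (2) gives
$$\max_{\Omega_\varepsilon}|z_j|\asymp\beta_j:=\varepsilon^{1/\eta_j},\qquad\max_{\Omega_\varepsilon}|t|\lesssim\varepsilon^{1/D}.\tag{11}$$

**Proposition 2.** *Suppose that these $\eta_j$ violate (8). Then there are $\kappa>0$ and states $x^\varepsilon\in\Omega_\varepsilon$ with the following property. For each $\Gamma\ge1$ there is $c>0$ such that, for small $\varepsilon$, every trajectory of (1) that starts at $x^\varepsilon$ and stays in $\Omega_{\Gamma\varepsilon}$ satisfies $\|x_k\|\ge c\sqrt\varepsilon$ for all $k\le c\varepsilon^{-\kappa}$.*

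*Proof.* Put $\Delta_0=1/D$, and let $i\in\{0,\dots,r-1\}$ be the least index with $\Delta_{i+1}<\Delta_i$. Then $\Delta_j\ge1/D$ for $j\le i$, so $\beta_j=o(\beta_i)$ for $j<i$. Let $x^\varepsilon$ maximize $|z_i|$ over $\Omega_\varepsilon$.

Consider a step at whose beginning $|z_i|$ is at least half its initial value. We claim that
$$|a|\lesssim\varepsilon^{\Delta_i}.\tag{12}$$
For $i=0$, this follows from $|a|\le2|t^+-t|$ and (11). For $i\ge1$, we have $h_{i-1}=c_{i-1}z_i+o(\beta_i)$. Hence
$$|a|\,\beta_i\lesssim|z_{i-1}^+-z_{i-1}|\lesssim\beta_{i-1},$$
which is (12).

Since $|h_i|\lesssim\beta_i+\beta_{i+1}$ and $\beta_{i+1}=\beta_i\varepsilon^{-\Delta_{i+1}}$, it follows that
$$|z_i^+-z_i|\lesssim\beta_i\,\varepsilon^\kappa,\qquad\kappa=\min\{\Delta_i,\ \Delta_i-\Delta_{i+1}\}>0.$$
So $|z_i|$ keeps half its initial value for at least $c\varepsilon^{-\kappa}$ steps. Finally, $\beta_i\ge\sqrt\varepsilon$. ∎

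If $D<D_r$, condition (8) is violated by the definition of $D_r$. By Lemma 2, the closed loop from $x^\varepsilon$ satisfies
$$\ell^*(x_k)\le V_N(x_k)\le V_N(x^\varepsilon)\le N\varepsilon .$$
Apply Proposition 2 with $\Gamma=N$ and $\varepsilon=(c/K)^{1/\kappa}$. This gives the bound with $\theta=1/(2\kappa)$. It contradicts (5), and hence also (4) and (3). ∎

For Remark 1, (2) gives
$$\ell^*(x_k)\lesssim\ell^*(x_k-\bar x_k)+\ell^*(\bar x_k)\lesssim J(x_k)\le J(x^\varepsilon)\le N\varepsilon,$$
so Proposition 2 applies again.

### C. Proof of Theorem 2

For the cost (9), the exponents in (11) are the given ones. If (8) fails, the argument of Appendix B shows that (3)–(5) fail.

Suppose that (8) holds, and let $\varepsilon=\ell^*(x)>0$ be small. Put $\rho=\varepsilon^{1/D}$, $\beta_j=\varepsilon^{1/\eta_j}$ and $\alpha_j=\beta_{j-1}/\beta_j$. Then
$$\rho\ge\alpha_1\ge\dots\ge\alpha_r,\qquad\beta_0\le\dots\le\beta_r\le\rho.\tag{13}$$
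We steer $x$ to the origin in a number of steps that depends only on $r$, while keeping
$$|t|,|a|,|b|\lesssim\rho,\qquad|z_j|\lesssim\beta_j.\tag{14}$$
Each step then costs $O(\varepsilon)$, and the constraints are met for small $\varepsilon$. This proves (3).

We use stages $i=r,r-1,\dots,0$, each ending with $z_i=\dots=z_r=0$. Stage $r$ is the single step $u=(0,-z_r)$.

In stage $i<r$, we apply $a=\alpha:=\alpha_{i+1}$ for $m=r-i+1$ steps. Introduce the scales
$$\sigma_j=\beta_j\quad(j<i),\qquad\sigma_j=\beta_i\,\alpha^{i-j}\quad(j\ge i),$$
and write $z_j=\sigma_j\zeta_j$ and $b=\sigma_rw$. By (13), $\sigma_j\le\beta_j$ for all $j$. It therefore suffices to keep $\zeta$ and $w$ bounded. The vector $\zeta$ is bounded at the start of the stage, because (14) holds and $z_j=0$ for $j>i$.

On bounded sets of $\zeta$, the scaled dynamics are as follows.

- For $j<i$, we have $|\zeta_j^+-\zeta_j|\lesssim\alpha\beta_{j+1}/\beta_j=\alpha/\alpha_{j+1}\le1$.
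- For $i\le j<r$, the states $z_1,\dots,z_j$ are $O(\alpha\sigma_{j+1})$. Hence $\zeta_j^+=\zeta_j+h_j/\sigma_{j+1}=\zeta_j+c_j\zeta_{j+1}+o(1)$.
- Finally, $\zeta_r^+=\zeta_r+w$.

Thus $\xi=(\zeta_i,\dots,\zeta_r)$ follows a fixed controllable linear system of dimension $m$, up to errors $o(1)$. For an input sequence $\mathbf w\in\mathbb R^m$, its final value is
$$A^m\xi_0+B\mathbf w+e_\varepsilon(\mathbf w),$$
where $A$ and $B$ are fixed and $B$ is invertible. The error $e_\varepsilon$ is continuous in $\mathbf w$, and tends to zero uniformly for bounded $\mathbf w$ and bounded initial $\zeta$.

For small $\varepsilon$, the map $\mathbf w\mapsto-B^{-1}(A^m\xi_0+e_\varepsilon(\mathbf w))$ sends a large fixed ball into itself. A fixed point, which exists by Brouwer's theorem, completes the stage.

After stage $0$ we have $z=0$, and the input $u=(-t,0)$ reaches the origin. Properties (4) and (5) follow from Section III. ∎

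### D. Proof of Theorem 3

Put $m_j=\eta_j/2$, $d=D/2$ and $g_j=m_j-m_{j-1}$, so that $2\Delta_j=g_j/(m_{j-1}m_j)$. The conditions defining $D_r$ become
$$m_r\le d,\qquad m_0m_1\le d\,g_1,\qquad g_{j+1}-g_j\ge\frac{2g_jg_{j+1}}{m_j}\quad(1\le j<r),\tag{15}$$
in positive integers. Since the $g_j$ increase strictly and every $2\Delta_j$ is at least $1/d$, we have
$$g_j\ge j,\qquad\frac{j^2}2\le m_j\le\frac d{r-j+1},\qquad m_{j-1}m_j\le d\,g_j.\tag{16}$$
Taking $j=\lceil2r/3\rceil$ gives $D_r\ge4r^3/27$.

#### 1) Small Values

We have $1/m_0>r(1/m_0-1/m_1)\ge r/(m_0(m_0+1))$, so $m_0\ge r$. By (16), $d\ge(r+1)m_0\ge r(r+1)$. For $r\le3$, this bound is attained by the exponents in Section VI-A.

Let $r=4$ and suppose $d<30$. Then $m_0\in\{4,5\}$. If $m_1\ge m_0+2$, then $4(1/m_0-1/m_1)>1/m_0$, which is impossible. The pair $(m_0,m_1)=(5,6)$ forces $d\ge30$. The pair $(4,5)$ forces $m_2\ge7$, so
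$$1/m_4\le1/5-3(1/5-1/7)=1/35,$$
and $d\ge35$. Hence $d\ge30$, and the exponents in Section VI-A attain this value.

#### 2) The Extremal Flow

The smallest integer increments allowed by (15) are described by
$$M'=G,\qquad G'=\lceil q\rceil,\qquad q=2G^2/M.\tag{17}$$
Take the solution that equals $G(\sigma)=\sigma$, $M(\sigma)=1+\sigma^2/2$ on $(0,\sqrt{2/3}]$, where $q\le1$. Along it,
$$q'=(4\lceil q\rceil-q)\,G/M>0 .$$
Therefore
$$\log M=\Psi(q),\qquad\Psi(q):=\int_0^q\frac{dv}{4\lceil v\rceil-v}.$$
At $q=k$ this gives $M=\prod_{i\le k}(1+\frac1{3i})$ and $G=G_k$. The phase $k-1<q\le k$ lasts $(G_k-G_{k-1})/k$, with $G_0=0$. Summation by parts shows that $M$ and $q$ tend to infinity exactly at the time $T$ in (10).

We claim that
$$c_*=\min_{0<\sigma<T}\frac{2M(\sigma)^2}{G(\sigma)(T-\sigma)^3}.\tag{18}$$
Indeed, $(1/M)''=(q-\lceil q\rceil)/M^2\le0$. So $1/M$ is concave and positive on $(0,T)$, which yields $T-\sigma\le M/G=2G/q$. The logarithmic derivative of the quotient in (18) is
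$$\frac{q-\lceil q\rceil}G+\frac3{T-\sigma}\ge\frac{3q/2-1}G,$$
and this is positive for $q\ge1$. The minimum is thus attained in the first phase, where (18) reduces to (10).

#### 3) Upper Bound

Fix $0<\sigma<\sigma_1<T$ and $\tau>0$. Put $\Lambda=r/(\sigma_1-\sigma)$ and $s_j=\sigma+j/\Lambda$. Define integers by
$$m_0=\lceil\Lambda^2(M(\sigma)+\tau)\rceil,\qquad g_1=\lceil\Lambda G(\sigma)\rceil,\qquad g_{j+1}=g_j+\lceil q(s_j)\rceil,\qquad m_j=m_{j-1}+g_j .$$
The functions $\lceil q\rceil$ and $G$ are monotone and bounded on $[\sigma,\sigma_1]$. Comparing sums with integrals gives, uniformly in $j\le r$,
$$g_j=\Lambda G(s_j)+O(1),\qquad m_j=\Lambda^2(M(s_j)+\tau)+O(\Lambda).$$
Because $\tau>0$, for large $r$ we obtain
$$2g_jg_{j+1}/m_j\le q(s_j)\le g_{j+1}-g_j .$$
So (15) holds with $d=\max\{m_r,\lceil m_0m_1/g_1\rceil\}$. As $m_r=O(r^2)$,
$$\limsup_{r\to\infty}\frac{D_r}{r^3}\le\frac{2(M(\sigma)+\tau)^2}{G(\sigma)(\sigma_1-\sigma)^3}.$$
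Let $\tau\to0$ and $\sigma_1\to T$, and minimize over $\sigma$. By (18), the upper limit is at most $c_*$.

#### 4) Lower Bound

Take optimal solutions of (15) along a sequence of $r$ on which $d/r^3$ tends to its lower limit $d_*<\infty$. The functions
$$s\mapsto m_{\lceil rs\rceil}/r^2,\qquad s\mapsto g_{\lceil rs\rceil}/r$$
are non-decreasing on $(0,1)$. They are locally bounded, uniformly in $r$, by (16) and by $(i-j+1)g_j\le m_i$ for $i\ge j$. By Helly's selection theorem, a subsequence converges pointwise to functions $\hat M$ and $\hat G$.

By (16), these limits are positive and $\hat M^2/\hat G\le d_*$. By dominated convergence, $\hat M$ is locally Lipschitz with $\hat M'=\hat G$ almost everywhere. Put $\hat q=2\hat G^2/\hat M$.

The increments in (15) are integers, so $g_{j+1}-g_j\ge\lceil2g_j^2/m_j\rceil$. The ceiling function is lower semicontinuous. Summing and applying Fatou's lemma gives
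$$\hat G(s_2)-\hat G(s_1)\ge\int_{s_1}^{s_2}\lceil\hat q\rceil\,ds\qquad(s_1<s_2).$$
Hence $\hat G'\ge\lceil\hat q\rceil$ almost everywhere.

We now use twice that the increment of a non-decreasing function is at least the integral of its derivative. Applied to $\log\hat G$, this shows that the increments of $\log\hat q$ are at least $\int3\hat G/\hat M$. So $\hat q$ is strictly increasing. Applied to $\Psi(\hat q)$, together with $\hat q'\ge(4\lceil\hat q\rceil-\hat q)\hat G/\hat M$, it shows that
$$\Psi(\hat q)-\log\hat M\quad\text{is non-decreasing.}\tag{19}$$

Fix $s_0\in(0,1)$. Choose $\sigma_0$ with $q(\sigma_0)=\hat q(s_0)$, and $\Lambda>0$ with $\Lambda^2M(\sigma_0)=\hat M(s_0)$. Then $\Lambda G(\sigma_0)=\hat G(s_0)$. For $s\in[s_0,1)$, define $\sigma(s)<T$ by $\Lambda^2M(\sigma(s))=\hat M(s)$.

By (19) and $\Psi(q)=\log M$, we have $\hat q(s)\ge q(\sigma(s))$. Equivalently, $\hat G(s)\ge\Lambda G(\sigma(s))$. The locally Lipschitz function $\sigma(\cdot)$ therefore satisfies $\sigma'\ge1/\Lambda$ almost everywhere, and so $\Lambda(T-\sigma_0)\ge1-s_0$. With (18),
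$$2d_*\ge\frac{2\hat M(s_0)^2}{\hat G(s_0)}=\frac{2\Lambda^3M(\sigma_0)^2}{G(\sigma_0)}\ge(1-s_0)^3c_* .$$
Letting $s_0\to0$ completes the proof. ∎

### E. Proof of Theorem 4

The centroid starts slightly inside the car's turning circle, and we show that it stays inside for a long time. Translate so that $p_c=0$. Put $e(\psi)=(\cos\psi,\sin\psi)$, $n(\psi)=(-\sin\psi,\cos\psi)$, $R=L/\tan\bar\delta$ and $\rho=\varepsilon^{1/D}$. Define
$$F(x)=\|p+Rn(\psi)\|^2-R^2=\|p\|^2+2R\,p\cdot n(\psi).$$

#### 1) Initial State

Let $v_i$ be the basis dual to the $\lambda_i$ in (2). If $A_s$ is the identity, consider the $v_i$ with nonzero position component. If $A_s$ is the rotation, consider those with nonzero $y$-component. Among them, choose $v$ with the largest exponent $\nu$. In both cases,
$$\ell^*(A_s(x-\bar x))\lesssim\varepsilon\quad\Longrightarrow\quad|n(\bar\psi)\cdot(p-\bar p)|\lesssim\varepsilon^{1/\nu}$$
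for every setpoint $s$. Let $\nu'$ be the degree of $\ell_T$, attained along a vector $v'\in\mathbb R^2$. Put
$$\mu=\varepsilon^{1/\max\{\nu,\nu'\}}\ge\sqrt\varepsilon .$$

Fix $\bar\psi$ as in Assumption 3 such that neither $v'$ nor the position component of $A_s^{-1}v$ is orthogonal to $n(\bar\psi)$. This excludes only a discrete set of headings.

- If $\nu\ge\nu'$, take $\bar x=(0,\bar\psi,\bar\delta)$ and $x_0=\bar x\pm\mu A_s^{-1}v$.
- If $\nu<\nu'$, take $x_0=\bar x=(\pm\mu v',\bar\psi,\bar\delta)$.

For small $\varepsilon$, resting at $x_0$ with this setpoint is feasible. For a suitable sign and some $c_0>0$,
$$J(x_0)\lesssim\varepsilon,\qquad|\delta_0-\bar\delta|\lesssim\rho,\qquad F(x_0)\le-c_0\mu .$$

#### 2) One Closed-Loop Step

Since $J$ is non-increasing and $N\ge2$, both $x_k$ and $x_{k+1}$ have stage cost $O(\varepsilon)$ relative to the optimal setpoint $s_k$. Also $\|\bar p_k\|\lesssim\mu$. With $a=a_k$ and $\varphi=\psi_k-\bar\psi_k$, this gives
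$$|a|,\ |\varphi|,\ |\delta_{k+1}-\delta_k|\lesssim\rho,\qquad\|p_k\|\lesssim\rho+\mu,\qquad|a\sin\varphi|,\ |n(\bar\psi_k)\cdot p_k|\lesssim\mu .$$

Write $p_k=\tau e(\psi_k)+\zeta n(\psi_k)$. Since $n(\bar\psi_k)\cdot p_k=\tau\sin\varphi+\zeta\cos\varphi$, we have $|\zeta|\lesssim\mu+|\tau\varphi|$. Suppose that $F(x_k)\le0$. Then $\tau^2\le2|R\zeta|\lesssim\mu+|\tau\varphi|$, so $|\tau|\lesssim\sqrt\mu+|\varphi|$. Hence
$$|a\tau|\lesssim|a|\sqrt\mu+\mu.\tag{20}$$

Let $k\le\rho^{-1/2}$. The heading changes by $\omega=a\tan\delta_k/L$, and $R\sin\omega=a(1+\sigma)$ with
$$|\sigma|\lesssim|\delta_k-\bar\delta|+a^2\lesssim(k+1)\rho .$$
Direct substitution gives
$$F(x_{k+1})-F(x_k)=-2a\tau\sigma-a^2(1+2\sigma)+2R\zeta(\cos\omega-1).$$
For small $\varepsilon$, the last two terms sum to at most $-a^2/2$. By (20) and Young's inequality,
$$F(x_{k+1})-F(x_k)\le C|\sigma|\big(|a|\sqrt\mu+\mu\big)-a^2/2\le C'(k+1)\rho\mu .$$

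#### 3) Conclusion

By induction, $F(x_K)\le-c_0\mu/2$ for all $K\le c_1\rho^{-1/2}$, where $c_1>0$ is a small constant. Since $F\ge-2|R|\,\|p\|$, we obtain $\|p_K\|\gtrsim\mu\ge\rho^{D/2}$. Choosing $\rho=(c_1/K)^2$ proves the theorem. ∎

### F. Proof of Proposition 1

In (a) and (b), put $\rho=\ell^*(x)^{1/6}$. It suffices to reach the origin in a bounded number of steps, each of cost $O(\rho^6)$.

*(a)* Initially $|t|,|\delta|\le\rho$, $|y|\le\rho^3$ and $\psi=t\delta/L+O(\rho^3)$. Proceed as follows.

1. Apply $u=(-t,-\delta)$. Then $\delta=0$, and $y$ and $\psi$ are $O(\rho^3)$.
2. At rest, set $\tan\delta=-L\psi/\rho$, which is $O(\rho^2)$. Apply $u=(\rho,-\delta)$ and then $u=(-t,0)$. Now $t=\psi=\delta=0$ and $y=O(\rho^3)$.
3. At rest, set $\delta=O(\rho)$ so that $\rho\sin(\rho\tan\delta/L)=y$. Apply $u=(\rho,0)$. Then $\psi-t\delta/L=\rho(\tan\delta-\delta)/L=O(\rho^4)$.
4. Apply $u=(-\rho,-\delta)$, which gives $y=\psi=\delta=0$. Finish with $u=(-t,0)$.

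At every sample, $y$ and $\psi-t\delta/L$ are $O(\rho^3)$, and $t,\delta,a,b$ are $O(\rho)$.

*(b)* Initially $|y|,|\psi|\le\rho^3$. At rest, set $\delta=\rho d_0$. Then apply $a=\rho$ and $b=\rho(d_1-d_0)$, so that $\delta$ varies linearly during the step. Uniformly for bounded $(d_0,d_1)$,
$$\frac{\psi^+}{\rho^2}=\frac{d_0+d_1}{2L}+O(\rho),\qquad\frac{y^+}{\rho^3}=\frac y{\rho^3}+\frac{2d_0+d_1}{6L}+O(\rho).$$
The linear part is invertible. As in Appendix C, some bounded $(d_0,d_1)$ gives $y^+=\psi^+=0$. Two more steps remove $\delta$ and then $t$.

*(c)* Start with $t=\psi=\delta=0$ and a small $y_0>0$, and put $\rho=y_0^{2/D}$. By (3) and Lemma 2, the closed loop with a long horizon satisfies $\|x_k\|\lesssim\rho\vartheta^k$ for some $\vartheta<1$.

In both models $|a_k|\le2|t_{k+1}-t_k|$. For the exact model this uses that $\delta$ varies linearly and $a$ is bounded, so the heading stays small between samples. The total distance driven is therefore $O(\rho)$. Since $\delta=O(\rho)$ throughout, the heading is $O(\rho^2)$, and the total change of $y$ is $O(\rho^3)$. As $y_k\to0$, we get $y_0\lesssim y_0^{6/D}$ for all small $y_0$. This forces $D\ge6$. ∎
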